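# Exact Conditions on Strict Rules for Consistency and Closure in *DeLP* and its Grounded Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Both *DeLP* and its variant with grounded semantics, *DeLP*$^{(GR)}$, can violate the rationality postulates of indirect consistency and strict closure. This paper determines which finite sets of ground facts and strict rules exclude such violations, whatever defeasible rules are added. It does so for weakest-link orderings given by numerical weights and for the class of all orderings. The conditions concern the minimal inconsistent sets of two or more literals. Under weakest link, *DeLP*$^{(GR)}$ is guaranteed to be consistent iff each member of such a set disagrees with a strict consequence of the others. It is guaranteed to be closed iff, however such a set is divided in two, the parts have disagreeing strict consequences. The original *DeLP* is guaranteed to be consistent iff these sets are all pairs. Next, we study the cost of securing the postulates by adding strict rules, possibly with auxiliary atoms, without changing which sets of original literals are consistent. For *DeLP*$^{(GR)}$ under weakest link, consistency can always be secured at quadratic cost and closure at exponential cost. The exponential cost is unavoidable: for a program of size $O(n)$ with one strict rule, closure for all weights requires at least $2^n-2$ facts and strict rules.

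## 1 Introduction

*DeLP* (García and Simari 2004) and *ASPIC*$^+$ (Modgil and Prakken 2013) build arguments from strict and defeasible rules. One may ask of such a system that its conclusions be closed under the strict rules, and that their closure contain no contradiction. These are Caminada and Amgoud's (2007) postulates of *strict closure* and *indirect consistency*. A user of *ASPIC*$^+$ can obtain both by adding the transpositions of the strict rules and using a suitable argument ordering.

In their comparison of the two formalisms, García, Prakken and Simari (2020) explain that *DeLP* leaves the addition of transpositions to the knowledge engineer and may violate both postulates. They introduce *DeLP*$^{(GR)}$, which keeps *DeLP*'s arguments and attacks but evaluates them with grounded semantics. Since this variant may also violate both postulates, they conclude that the change of semantics brings no gain in this respect.

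This leaves the knowledge engineer with two questions. For which sets of strict rules do the postulates hold, no matter what defeasible knowledge is added? And if a given set is not of this kind, how many strict rules have to be added to it? We answer both questions for finite ground programs with presumptions, using the definitions of García et al. (2020).

Call a minimal inconsistent set of literals a *conflict*. A division of a conflict into two nonempty parts is *witnessed* if the parts have strict consequences that disagree. The facts and strict rules are

- *point-separating* if every division that splits off a single literal is witnessed;
- *separating* if every division is witnessed;
- *binary* if no conflict has more than two members;
- *unary* if they are binary and each consequence of a consistent set follows from at most one of its members.

These conditions are increasingly strong. The table gives the necessary and sufficient condition for each postulate to be guaranteed (Theorems 8, 10, 12 and 14).

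| Evaluation | Orderings | Indirect consistency | Strict closure |
|---|---|---|---|
| *DeLP*$^{(GR)}$ | weakest link | point-separating | separating |
| *DeLP*$^{(GR)}$ | all | binary | binary |
| complete, preferred or stable extensions | weakest link, or all | binary | binary |
| *DeLP* | weakest link, or all | binary | unary |

So, once the strict rules are fixed, the change of semantics does matter. Take the rule $p,q\to r$ with its two transpositions, and weakest-link orderings. Then *DeLP*$^{(GR)}$ always satisfies both postulates, while *DeLP* can violate both.

For the second question, we allow any added facts and strict rules that leave the conflicts unchanged. They may use auxiliary atoms, which the defeasible rules do not mention. For *DeLP*, no such addition turns a non-binary set into one that guarantees consistency. For *DeLP*$^{(GR)}$ under weakest link, a quadratic addition always secures consistency and an exponential one secures closure (Theorem 16). Closure may need exponentially many rules even if the defeasible rules are known in advance and only their weights are not (Theorem 17).

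We review earlier work in Section 2 and fix the definitions in Section 3. Section 4 compares the four conditions. Section 5 treats *DeLP*$^{(GR)}$ under weakest link, and Section 6 the other rows of the table. Section 7 proves the size bounds.

## 2 History

Closure under transposition was proposed by Caminada and Amgoud (2007). Modgil and Prakken (2013) showed that it suffices for *ASPIC*$^+$ with so-called reasonable orderings. Caminada, Modgil and Oren (2014) proved a similar result for unrestricted rebut under grounded semantics with total priorities. Dung and Thang (2014) used a more general sufficient condition, that a minimal inconsistent set strictly implies the negation of each of its members. This is the closest relative of point-separation. Our condition differs in that the consequence must follow from the *other* members, and need only disagree with the remaining one.

These results allow inconsistent arguments, which *DeLP* forbids. Wu and Podlaszewski (2015) showed that, with classical logic and without preferences, inconsistent arguments can be deleted without losing the postulates. They also gave a counterexample with last-link preferences. Heyninck and Straßer (2017) obtained the postulates for grounded semantics and weakest link by allowing several subarguments to be attacked together. Cramer and Friese (2026) combine such attacks with a semantics that tracks deductive support. The difficulty that conflicts of three or more elements cause for symmetric attacks is known from Amgoud and Besnard (2009) and Caminada and Wu (2011).

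For *DeLP* itself, Thimm and Kern-Isberner (2008) observed that warranted literals never disagree pairwise but may be jointly inconsistent. Numerical weakest-link orderings are those of possibilistic *DeLP* (Chesñevar et al. 2004). For that system, Alsinet, Chesñevar and Godo (2008) secured indirect consistency by replacing dialectical trees with a level-by-level definition of warrant. Our proofs in Section 5 also go level by level, but leave the definition of warrant as it is.

All this work gives sufficient conditions, counterexamples or modified systems. We know of no earlier exact condition on the strict rules for *DeLP* or *DeLP*$^{(GR)}$, and of no lower bound on the number of rules that must be added.

## 3 Formal Preliminaries

### 3.1 Abstract Argumentation Frameworks

We use the following notions of Dung (1995) for a finite set of arguments with a defeat relation. A set $E$ is *conflict-free* if no member defeats a member. It *defends* $A$ if every defeater of $A$ is defeated by a member of $E$. Let $F(E)$ be the set of arguments that $E$ defends.

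A *complete extension* is a conflict-free fixpoint of $F$. The *grounded extension* is the least one and equals $\bigcup_n F^n(\emptyset)$. A *preferred extension* is a maximal one. A *stable extension* is a conflict-free set that defeats every argument outside it. Stable extensions are preferred.

### 3.2 *DeLP* and *DeLP*$^{(GR)}$

There are infinitely many *ordinary* and infinitely many *auxiliary* ground atoms. A literal is an atom or its negation, and $-q$ is the complement of $q$. Defeasible rules contain only ordinary literals. Standard *DeLP* is the case in which no auxiliary atom occurs. The distinction is needed only for Section 7.

Let $\Pi$ be a finite set of facts and strict rules $S\to q$. For a set $S$ of literals, $Cl(S)$ is the least set that contains $S$ and the facts and is closed under the strict rules. The set $S$ is *consistent* if $Cl(S)$ contains no complementary pair. Literals $u$ and $v$ *disagree* if $\{u,v\}$ is inconsistent. We call $\Pi$ a *base* if $\emptyset$ is consistent.

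A *program* consists of a base $\Pi$ and a finite set $\Delta$ of defeasible rules $S\Rightarrow q$. A rule $\Rightarrow q$ is a *presumption*. For $R\subseteq\Delta$, let $hd(R)$ be the set of consequents of $R$, and let $Th(R)$ be the set of literals derivable from $\Pi\cup R$. We call $R$ *consistent* if $Th(R)$ is, and *supported* if $Th(R)$ contains the antecedents of all its rules. If $R$ is supported, then $Th(R)=Cl(hd(R))$. Unions of supported sets are supported.

**Definition 1 [Arguments and defeat].** An *argument* for $q$ is a pair $\langle R,q\rangle$ in which $R\subseteq\Delta$ is consistent and is minimal with $q\in Th(R)$. In set-theoretic expressions we identify an argument with its set of rules. An argument $A'$ is a *subargument* of $A$ if $A'\subseteq A$. An argument $B$ *attacks* $A$ on its subargument $A'$ if the conclusions of $B$ and $A'$ disagree.

An *ordering* is an asymmetric relation $\prec$ on arguments. $B$ is a *proper defeater* of $A$ if it attacks $A$ on some $A'\prec B$. It is a *blocking defeater* if it attacks $A$ on some $A'$ with neither $A'\prec B$ nor $B\prec A'$. It *defeats* $A$ if it is at least one of the two.

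We use the following consequences without further mention.

- Arguments are supported.
- If $R$ is consistent and $q\in Th(R)$, then $R$ includes an argument for $q$.
- If $B$ attacks $A$, then $A\cup B$ is inconsistent. So arguments without rules neither attack nor are attacked.
- A proper (blocking) defeater of a subargument of $A$ is a proper (blocking) defeater of $A$.

**Definition 2 [Weakest link].** Give each defeasible rule a positive integer weight. The *strength* $s(A)$ is the least weight in $A$, with $s(A)=\infty$ if $A$ has no rules. The associated *weakest-link ordering* has $A\prec B$ iff $s(A)<s(B)$.

Under such an ordering, an attack of $B$ on a subargument $A'$ of $A$ is a defeat iff $s(B)\ge s(A')$. Since $s(A')\ge s(A)$, a defeater is at least as strong as its target.

**Definition 3 [Warrant].** An *acceptable line* is a sequence $[A_1,\dots,A_n]$ in which each argument after the first defeats its predecessor, and:

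- (C) the arguments in odd positions have a consistent union, and so have those in even positions;
- (N) no argument is a subargument of an earlier one;
- (B) if $A_i$ is a blocking defeater of $A_{i-1}$ and $i<n$, then $A_{i+1}$ is a proper defeater of $A_i$.

Starting from $[A]$, the opponent and the proponent take turns in extending the line acceptably, with the opponent first. A player who cannot move loses. $A$ is *warranted in DeLP* if the proponent has a winning strategy. It is *warranted in DeLP*$^{(GR)}$ if it is in the grounded extension. A literal is warranted if some argument for it is.

By (N), all plays are finite. This game is equivalent to the usual marking of dialectical trees (García et al. 2020, Section 3.3).

### 3.3 The Postulates

**Definition 4 [Guarantees].** Let $Conc(E)$ be the set of conclusions of a set $E$ of arguments. $E$ satisfies *indirect consistency* if $Conc(E)$ is consistent, and *strict closure* if $Cl(Conc(E))=Conc(E)$.

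A base *guarantees* a postulate for a system and a class of orderings if the set of warranted arguments satisfies it for every $\Delta$ and every ordering in the class. For complete, preferred or stable semantics, every extension must satisfy it.

For *DeLP*, properties of the following kind go back to Thimm and Kern-Isberner (2008). We include a proof for the present definitions.

**Lemma 1.** For any program and ordering, let $E$ be a complete extension or the set of arguments warranted in *DeLP*. Let $D$ be the set of rules used in members of $E$.

1. $E$ contains all arguments without defeaters, is conflict-free, and is closed under subarguments.
2. No two literals in $Conc(E)$ disagree. Hence strict closure implies indirect consistency.
3. $Cl(\emptyset)\cup\bigcup_{x\in hd(D)}Cl(\{x\})\subseteq Conc(E)\subseteq Th(D)$.

*Proof.* For complete extensions, (1) holds because a defeater of a subargument defeats the whole argument. For *DeLP*, the first claim in (1) is clear. For the other two, note that if a line starts with $A$ and satisfies (C), then no argument in an even position is a subargument of $A$. Such an argument is inconsistent with its predecessor, whereas $A$ is not.

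Suppose that $B$ is warranted and defeats $A$. The opponent answers $A$ with $B$ and then follows the winning strategy for $B$, ignoring the first entry of the line. Every move of the proponent is also legal in the line without $A$. The only new constraint on the opponent is to avoid subarguments of $A$, and we have just seen that it is met. So $A$ is not warranted, and $E$ is conflict-free.

Suppose that $A$ is warranted and $A'\subseteq A$. The proponent plays after $A'$ as after $A$. The opponent's moves remain legal when $A$ replaces $A'$: the first of them defeats $A$, and none is a subargument of $A$. The proponent's replies remain legal when $A'$ replaces $A$. Indeed, (C) and (N) become weaker, and so does (B), since a blocking defeater of $A'$ is one of $A$. So $A'$ is warranted.

For (2), if two conclusions disagree, then by asymmetry one of their arguments defeats the other. For (3), part (1) shows that $Conc(E)$ includes $Cl(\emptyset)$ and is the union of the sets $Th(A)$ with $A\in E$. ∎

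**Lemma 2.** Let $E$ be a complete extension and $B$ an argument. If a literal in $Th(B)$ disagrees with one in $Conc(E)$, then a member of $E$ defeats $B$.

*Proof.* Let $B'\subseteq B$ and $C\in E$ have disagreeing conclusions. If $C\not\prec B'$, then $C$ defeats $B$. Otherwise $B'$ defeats $C$, so a member of $E$ defeats $B'$ and hence $B$. ∎

## 4 Comparing Sets of Strict Rules

**Definition 5 [Conflicts and cuts].** A *conflict* of a base is a minimal inconsistent set of ordinary literals. A *cut* is a partition of a conflict into two nonempty sets $S$ and $T$. It is *witnessed* if a literal in $Cl(S)$ disagrees with a literal in $Cl(T)$. A base is

- *point-separating* if every cut with a one-element side is witnessed;
- *separating* if every cut is witnessed;
- *binary* if every conflict has at most two elements;
- *unary* if it is binary and $Cl(S)=Cl(\emptyset)\cup\bigcup_{x\in S}Cl(\{x\})$ for every consistent set $S$ of ordinary literals.

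Each condition implies the one before it, since the two members of a pair witness its cut. No converse holds.

**Example 3.** Let $\Pi_n$ consist of the rule $x_1,\dots,x_n\to\neg z$, and let $X_n=\{x_1,\dots,x_n,z\}$. Its closure under transposition, $\Pi_n^{tr}$, has the rules $X_n\setminus\{y\}\to\neg y$ for $y\in X_n$. In both bases the conflicts are $X_n$ and the complementary pairs.

Every $\Pi_n^{tr}$ is point-separating. The base $\Pi_2^{tr}$ is separating but not binary. For $n\ge3$, $\Pi_n^{tr}$ is not separating, because no rule applies to either side of a cut whose sides both have at least two elements. Finally, $\{a,b\to c;\ \neg c\to\neg a\}$ is binary but not unary.

**Example 4.** Closure under transposition does not imply even the weakest condition. Take $a,b,c\to r$ and $a,b,c\to\neg r$ with all their transpositions. Every rule has three antecedents, so no cut of the conflict $\{a,b,c\}$ is witnessed.

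**Lemma 5.** Let $S$ and $T$ be consistent sets of ordinary literals with an inconsistent union.

1. If the base is separating, then a literal in $Cl(S)$ disagrees with one in $Cl(T)$.
2. If the base is point-separating and $T=\{x\}$, then a literal in $Cl(S)$ disagrees with $x$.

For any base, let $X$ be a conflict with at least two elements, and let $y\in X$.

3. $y\notin Cl(X\setminus\{y\})$. If $\Delta$ contains $\Rightarrow y$, then $A_y=\langle\{\Rightarrow y\},y\rangle$ is an argument.
4. Suppose that $hd(\Delta)\subseteq X$ and that the conclusion of an argument $B$ disagrees with a literal in $Cl(\{y\})$. Then $hd(B)=X\setminus\{y\}$ and $y\notin Th(B)$.

*Proof.* For (1) and (2), take a conflict $Z\subseteq S\cup T$ and its cut into $Z\cap S$ and $Z\setminus S$. A literal that disagrees with a member of $Cl(\{x\})$ disagrees with $x$.

Part (3) holds because proper subsets of $X$ are consistent. In (4), $hd(B)\cup\{y\}$ is an inconsistent subset of $X$ and so equals $X$. Since $Th(B)$ is consistent, it cannot contain $y$. ∎

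## 5 Grounded Semantics with Weakest-Link Orderings

In this section all orderings are weakest-link orderings, and $G$ is the grounded extension. For $k\ge1$, let $D_k$ be the set of rules used in members of $G$ of strength at least $k$. Then $D_k$ is supported and all its weights are at least $k$. Moreover, $D_{k+1}\subseteq D_k$, and $D_k=\emptyset$ for large $k$.

The first lemma adapts the familiar reason why the proponent of the grounded game can be restricted to strict defeaters.

**Lemma 6.** For any base, every defeater $B$ of a member of $G$ is defeated by some $C\in G$ with $s(C)>s(B)$.

*Proof.* Choose a defeater $C\in F^n(\emptyset)$ of $B$ with $n$ least, and let it defeat $B$ on $B'$. Then $s(C)\ge s(B')\ge s(B)$. If $s(C)=s(B')$, then $B'$ defeats $C$. A member of $F^{n-1}(\emptyset)$ would then defeat $B'$, and hence $B$, contrary to the choice of $n$. ∎

### 5.1 Consistency

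**Lemma 7.** Let the base be point-separating. Let $R\subseteq\Delta$ be supported and consistent, with $D_{k+1}\subseteq R$ and all weights in $R$ at least $k$. Then $R\cup D_k$ is consistent.

*Proof.* Let $M$ be maximal among the supported consistent sets with $R\subseteq M\subseteq R\cup D_k$. Suppose for contradiction that $D_k\not\subseteq M$. Then some $A\in G$ with $s(A)\ge k$ is not included in $M$.

Some rule $d\in A\setminus M$ has all its antecedents in $Th(M)$. Otherwise $Th(M)$ would be closed under the rules of $A$. It would then include $Th(A)$, and with it the antecedents of every rule of $A$.

Let $x$ be the consequent of $d$. The set $M\cup\{d\}$ is supported, so by maximality $hd(M)\cup\{x\}$ is inconsistent. The set $\{x\}$ is consistent because $x\in Th(A)$. By Lemma 5(2), some $u\in Th(M)$ disagrees with $x$.

Take an argument $B\subseteq M$ for $u$ and an argument $A'\subseteq A$ for $x$. Then $A'\in G$. Since $x\notin Th(M)$ and $D_{k+1}\subseteq M$, we have $A'\not\subseteq D_{k+1}$. Hence $s(A')=k\le s(B)$, and $B$ defeats $A'$.

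By Lemma 6, some $C\in G$ with $s(C)>k$ defeats $B$. But $C\subseteq D_{k+1}\subseteq M$ and $B\subseteq M$, which contradicts the consistency of $M$. ∎

**Theorem 8.** A base guarantees indirect consistency for *DeLP*$^{(GR)}$ with weakest-link orderings iff it is point-separating.

*Proof.* Let the base be point-separating. If $D_{k+1}$ is consistent, then so is $D_k$, by Lemma 7 with $R=D_{k+1}$. By downward induction every $D_k$ is consistent. Since $Conc(G)\subseteq Th(D_1)$, the postulate holds.

Conversely, suppose that the cut of a conflict $X$ into $\{x\}$ and $X\setminus\{x\}$ is not witnessed. Let $\Delta$ consist of the presumptions $\Rightarrow y$ for $y\in X$, with weight 1 for $x$ and weight 2 for the others. By Lemma 5(4), an attacker $B$ of $A_y$ has $hd(B)=X\setminus\{y\}$. For $y=x$, such an attack would witness the cut. For $y\ne x$, we have $s(B)=1<s(A_y)$. So no $A_y$ has a defeater, and $X\subseteq Conc(G)$. ∎

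### 5.2 Closure

Point-separation does not suffice for closure.

**Example 9.** A van has three seats, so if three given people travel in it, a fourth does not. This is the base $\Pi_3^{tr}$. Add $\Rightarrow x_1$ and $\Rightarrow x_2$ with weight 2, and $\Rightarrow x_3$ and $x_3\Rightarrow z$ with weight 1.

The arguments against $x_1$ and $x_2$ are too weak to defeat them. There is no argument against $x_3$, since it would have to use $z$ and therefore $x_3$ itself. So $x_1,x_2,x_3$ are warranted. But the argument for $z$ defeats the argument for $\neg z$, and has no defeater of strength 2. By Lemma 6, $\neg z$ is not warranted.

The example exploits the unwitnessed cut into $\{x_1,x_2\}$ and $\{x_3,z\}$. Unwitnessed cuts turn out to be the only obstacle.

**Theorem 10.** A base guarantees strict closure for *DeLP*$^{(GR)}$ with weakest-link orderings iff it is separating.

*Proof.* Let the base be separating. Every $D_k$ is consistent by the proof of Theorem 8. We show by downward induction on $k$ that every argument included in $D_k$ is in $G$. For $k=1$ this gives $Conc(G)=Th(D_1)$, which is closed.

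The claim is clear if $D_k=\emptyset$. Assume it for $k+1$, and let $B$ defeat an argument $A\subseteq D_k$. Then $s(B)\ge k$, and $B\cup D_k$ is inconsistent. The set $B\cup D_{k+1}$ must be inconsistent too, since otherwise Lemma 7 would apply to it. By Lemma 5(1), a literal in $Th(B)$ disagrees with a literal in $Th(D_{k+1})$. The latter is in $Conc(G)$ by the induction hypothesis. By Lemma 2, a member of $G$ defeats $B$. Thus $G$ defends $A$, and $A\in G$.

Conversely, let the base guarantee closure. By Lemma 1(2) and Theorem 8 it is point-separating. Suppose that a cut of a conflict $X$ into $S$ and $T$ is not witnessed. Then $|S|\ge2$. Choose $z\in S$, and let $\Delta$ consist of

- $\Rightarrow y$ for $y\in T$, with weight 2;
- $\Rightarrow y$ for $y\in S\setminus\{z\}$, with weight 1;
- the rule $d$: $S\setminus\{z\}\Rightarrow z$, with weight 1.

Let $y\in X\setminus\{z\}$. By Lemma 5(4), an attacker $B$ of $A_y$ contains $d$ and has $y\notin Th(B)$. For $y\in S$ this is impossible, because $B$ is supported. For $y\in T$ we have $s(B)=1<s(A_y)$. Hence $X\setminus\{z\}\subseteq Conc(G)$.

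By point-separation, some $v\in Cl(X\setminus\{z\})$ disagrees with $z$. By closure, $G$ contains an argument $A$ for $v$. Lemma 5(4) gives $hd(A)=X\setminus\{z\}$, so $s(A)=1$.

The rules of weight 1 form a supported consistent set whose consequents are $S$. They include an argument $B$ for $z$, which has strength 1 and so defeats $A$. By Lemma 6, $B$ has a defeater of strength greater than 1. Its conclusion lies in $Cl(T)$ and disagrees with a literal in $Th(B)\subseteq Cl(S)$. This witnesses the cut, a contradiction. ∎

The stronger condition is needed only when priorities are present.

**Corollary 11.** If the base is point-separating and all weights are equal, then *DeLP* and *DeLP*$^{(GR)}$ warrant the same arguments and satisfy both postulates.

*Proof.* Let all weights be 1. There are no proper defeaters. By (B) and by Lemma 6 respectively, both systems warrant exactly the arguments without defeaters. Since $D_2=\emptyset$, Lemma 7 shows that $B\cup D_1$ is consistent for every argument $B$. So no argument included in $D_1$ is attacked, and $Conc(G)=Th(D_1)$. This set is closed, and it is consistent by Theorem 8. ∎

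## 6 Other Ways of Evaluating Arguments

### 6.1 Other Orderings and Other Semantics

Conflicts with more than two elements can no longer be tolerated if we allow all orderings, or if we use another of Dung's semantics. The last part of the next proof extends the tandem example of Caminada and Wu (2011), also used by García et al. (2020), to any base with such a conflict.

**Theorem 12.** In each of the following settings, a base guarantees indirect consistency iff it guarantees strict closure iff it is binary:

1. *DeLP*$^{(GR)}$ with all orderings;
2. complete, preferred or stable semantics, with weakest-link orderings or with all orderings.

*Proof.* Let the base be binary. Let $E$ be a complete extension under any ordering, with $D$ as in Lemma 1. By that lemma $hd(D)\subseteq Conc(E)$, and no two of these literals disagree. So $hd(D)$ includes no conflict, and $D$ is consistent.

Let $B$ defeat an argument $A\subseteq D$. Then $hd(B)\cup hd(D)$ includes a conflict, which must consist of one literal from each set. By Lemma 2, a member of $E$ defeats $B$. Hence $A\in E$. It follows that $Conc(E)=Th(D)$, and both postulates hold.

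Now let $X$ be a conflict with $|X|\ge3$, and let $\Delta=\{\Rightarrow y: y\in X\}$. By Lemma 1(2), it suffices to violate consistency.

For (1), let $A\prec B$ iff $A$ has more rules than $B$. By Lemma 5(4), every attacker of $A_y$ has at least two rules. So no $A_y$ has a defeater, and all of $X$ is warranted.

For (2), give all rules weight 1, so that every attack is a defeat. The set of arguments with at most one rule is conflict-free and closed under subarguments. Extend it to a maximal set $E$ with these two properties, and let $B\notin E$. Adding all subarguments of $B$ to $E$ produces two arguments with disagreeing conclusions. They cannot both be in $E$, nor both be subarguments of $B$. So a member of $E$ defeats $B$. Thus $E$ is stable, hence preferred and complete, and $X\subseteq Conc(E)$. ∎

### 6.2 Dialectical Trees

In *DeLP*, two arguments can each be defended although their combination cannot, because the defence of either contradicts the other. The following construction imposes this pattern on any base.

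Let $Y$ be a finite consistent set of ordinary literals with distinct members $y_1,y_2$, such that $y\notin Cl(Y\setminus\{y\})$ for all $y\in Y$. Let $a_1,a_2$ be ordinary atoms that do not occur in $\Pi$ or $Y$. Let $\Delta_Y$ consist of the following rules.

| Weight | Rules |
|---|---|
| 2 | $\Rightarrow a_i$ and $a_i\Rightarrow y_i$ for $i=1,2$; and $\Rightarrow y$ for $y\in Y\setminus\{y_1,y_2\}$ |
| 3 | $\Rightarrow\neg a_1$; $\ \Rightarrow\neg a_2$; $\ \neg a_2\Rightarrow a_1$; $\ \neg a_1\Rightarrow a_2$ |

Put $C=\langle\{\Rightarrow\neg a_1\},\neg a_1\rangle$ and $K=\langle\{\Rightarrow\neg a_2;\ \neg a_2\Rightarrow a_1\},a_1\rangle$.

**Lemma 13.** Let $\Delta$ be $\Delta_Y$, possibly with one more presumption $\Rightarrow x$ of weight 1, where $x\notin Y$ and the atom of $x$ is neither $a_1$ nor $a_2$. Under the weakest-link ordering:

1. every $y\in Y$ is warranted in *DeLP*;
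2. the only defeater of $C$ is $K$;
3. if $B$ is an argument with $Y\subseteq hd(B)$, then $C$ is a proper defeater of $B$ and $B\cup K$ is inconsistent.

*Proof.* Since $a_i$ does not occur in $\Pi$, each of $a_i$ and $\neg a_i$ disagrees with no conclusion of an argument except its complement.

For (1), defeaters of arguments of strength 2 do not use $\Rightarrow x$. Since $Y$ is consistent, they can attack only at literals over $a_1$ and $a_2$. So the arguments $\langle\{\Rightarrow y\},y\rangle$ with $y\in Y\setminus\{y_1,y_2\}$ have no defeaters.

The only defeater of $A=\langle\{\Rightarrow a_1;\ a_1\Rightarrow y_1\},y_1\rangle$ is $C$, which is proper and not blocking. The line $[A,C,K]$ is acceptable. Here $K$ is a blocking defeater of $C$, and $K$ has no proper defeater because no weight exceeds 3. So the proponent wins, and $y_1$ is warranted. The case of $y_2$ is symmetric.

For (2), the only other argument for $a_1$ has strength 2.

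For (3), $Th(B)$ contains $a_1$ and $a_2$, and therefore neither of their negations. So $B$ contains $\Rightarrow a_1$, on which $C$ properly defeats it. Moreover, $B\cup K$ derives both $a_2$ and $\neg a_2$. ∎

**Theorem 14.** For *DeLP*, with weakest-link orderings or with all orderings, a base guarantees indirect consistency iff it is binary, and guarantees strict closure iff it is unary.

*Proof.* Let $E$ be the set of warranted arguments under any ordering, with $D$ as in Lemma 1. If the base is binary, then $hd(D)$ includes no conflict by Lemma 1(2,3). So $Conc(E)\subseteq Cl(hd(D))$ is consistent. If the base is unary, then the two bounds in Lemma 1(3) coincide, and $Conc(E)$ is closed.

Suppose that $X$ is a conflict with $|X|\ge3$. Choose $x\in X$ and put $Y=X\setminus\{x\}$. By Lemma 5(3), we can apply Lemma 13 with the extra presumption $\Rightarrow x$. All of $Y$ is warranted.

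If $B$ defeats $A_x$, then $hd(B)$ is consistent and $hd(B)\cup\{x\}$ is not. Since $a_1,a_2$ do not occur in $\Pi$ or $X$, this forces $Y\subseteq hd(B)$. By Lemma 13(3), the line $[A_x,B,C]$ is acceptable. The opponent's only candidate reply is $K$, which (C) excludes. So $x$ is warranted too, and both postulates fail.

Finally, suppose that the base is binary but not unary. Then there are a literal $q$ and a consistent set $Y$ of at least two ordinary literals that is minimal with $q\in Cl(Y)$. By minimality, $Y$ meets the requirements of the construction. With $\Delta=\Delta_Y$, all of $Y$ is warranted. Again by minimality, every argument $B$ for $q$ has $Y\subseteq hd(B)$. The opponent answers $B$ with $C$, and (C) prevents the proponent from moving $K$. So $q$ is not warranted. ∎

These counterexamples never use (N) to exclude a move. Weakening the non-repetition rule therefore does not remove them.

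## 7 The Cost of Securing the Postulates

**Definition 6 [Faithful enlargements].** Let $\Pi$ be a base without auxiliary atoms. A *faithful enlargement* of $\Pi$ is a base $\Pi'\supseteq\Pi$ with the same consistent sets of ordinary literals. We write $Cl'$ for its closure operator. The *size* of a base is its number of occurrences of literals.

For instance, $\Pi_n^{tr}$ is a faithful enlargement of $\Pi_n$. Faithful enlargements preserve conflicts, so Theorems 12 and 14 give the following.

**Corollary 15.** If $\Pi$ is not binary, then no faithful enlargement guarantees either postulate for *DeLP*, or for complete, preferred or stable semantics, even with weakest-link orderings only.

For *DeLP*$^{(GR)}$ we can add the missing witnesses.

**Theorem 16.** Let $\Pi$ be a base of size $N$ without auxiliary atoms. For *DeLP*$^{(GR)}$ with weakest-link orderings, $\Pi$ has

1. a faithful enlargement of size $O(N^2)$ that guarantees indirect consistency;
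2. a faithful enlargement of size $2^{O(N)}$ that guarantees both postulates.

Neither enlargement changes the ordinary strict consequences of any set of ordinary literals.

*Proof.* Let $L$ be the set of literals over the atoms of $\Pi$. A conflict not included in $L$ is a complementary pair and needs no new witness. All facts and consequents added below are auxiliary, which proves the last claim.

For (1), take auxiliary atoms $e_x$ and $[l]_x$ for $x,l\in L$. For every $x\in L$, add

- the fact $[x]_x$, and the rules $l\to[l]_x$ for $l\in L$;
- the rule $[l_1]_x,\dots,[l_m]_x\to[l]_x$ for each rule $l_1,\dots,l_m\to l$ of $\Pi$;
- the rules $[l]_x,[-l]_x\to e_x$ for $l\in L$;
- the rule $x\to\neg e_x$.

This has size $O(N)$ for each $x$. For a set $S$ of ordinary literals, $[l]_x\in Cl'(S)$ iff $l\in Cl(S\cup\{x\})$. So if $S$ is consistent in $\Pi$, then $e_x\in Cl'(S)$ iff $S\cup\{x\}$ is inconsistent in $\Pi$. Also, $\neg e_x\in Cl'(S)$ iff $x\in Cl(S)$. These two cases exclude each other, and no other negative auxiliary literal is derivable. Hence the enlargement is faithful.

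If $X\subseteq L$ is a conflict and $x\in X$, then $e_x\in Cl'(X\setminus\{x\})$, and $e_x$ disagrees with $x$. So the enlargement is point-separating, and Theorem 8 applies.

For (2), consider each cut $\{S,T\}$ of a conflict with at least three elements. Take a new auxiliary atom $c$ for it, and add $S\to c$ and $T\to\neg c$. There are at most $3^{|L|}$ such cuts. The closure of a consistent set cannot include both $S$ and $T$, so the enlargement is faithful. It is separating, so Theorems 8 and 10 apply. ∎

For $\Pi_n$ with $n\ge2$, the second construction adds $2^{n+1}-2$ rules. We now show that this is optimal up to a factor of about two, even if the enlargement is tailored to the defeasible rules. Note that a set of literals is consistent in $\Pi_n$ iff it is classically consistent with the rule of $\Pi_n$. So here faithfulness only forbids ruling out combinations that are logically possible.

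Let $\Delta_n$ consist of the rules
$$\Rightarrow x_i,\qquad \Rightarrow t_i,\qquad x_i\Rightarrow t_i\qquad(1\le i\le n),\qquad\text{and}\qquad d:\ t_1,\dots,t_n\Rightarrow z .$$
The counting step in the next proof is the fooling-set argument for set disjointness from communication complexity (Kushilevitz and Nisan 1997).

**Theorem 17.** Let $\Pi'$ be a faithful enlargement of $\Pi_n=\{x_1,\dots,x_n\to\neg z\}$. Suppose that, for every weakest-link ordering with weights in $\{1,2,3\}$, the literals warranted in *DeLP*$^{(GR)}$ from $(\Pi',\Delta_n)$ are closed under the rule of $\Pi_n$. Then $\Pi'$ has at least $2^n-2$ facts and rules.

*Proof.* Let $H=hd(\Delta_n)$. By faithfulness, a set $U\subseteq H$ is inconsistent iff $X_n\subseteq U$. If $U\subseteq H$ is consistent and $h\in H\setminus U$, then $U\cup\{\neg h\}$ is consistent in $\Pi_n$, hence in $\Pi'$, and so $h\notin Cl'(U)$. Thus $Th(B)\cap H=hd(B)$ for every argument $B$.

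Fix a nonempty proper subset $I$ of $\{1,\dots,n\}$. Give $\Rightarrow x_i$ weight 3 for $i\notin I$, give $\Rightarrow t_i$ weight 1 for $i\in I$, and give all other rules weight 2. Put
$$U_I=\{x_i: i\in I\}\cup\{t_1,\dots,t_n,z\},\qquad V_I=\{x_i: i\notin I\}.$$

We first show that every $x_i$ is warranted. An attacker $B$ of $A_{x_i}$ has $X_n\setminus\{x_i\}\subseteq hd(B)$ and $x_i\notin Th(B)$. So $B$ contains $d$, and $t_i\in hd(B)$. It cannot contain $x_i\Rightarrow t_i$, so it contains $\Rightarrow t_i$. If $i\in I$, then $s(B)=1<2=s(A_{x_i})$. If $i\notin I$, then $s(B)\le2<3=s(A_{x_i})$. Hence $A_{x_i}$ has no defeater.

By assumption, the grounded extension contains an argument $A$ for $\neg z$. Since $hd(A)\cup\{z\}$ is inconsistent, $A$ contains every $\Rightarrow x_i$. As $I$ is nonempty, $s(A)\le2$.

Now consider the rules $\Rightarrow x_i$ and $x_i\Rightarrow t_i$ for $i\in I$, the rules $\Rightarrow t_i$ for $i\notin I$, and $d$. They all have weight 2 and form a supported set with consequents $U_I$. This set is consistent because $I$ is proper. It therefore includes an argument $B$ for $z$, which has strength 2 and defeats $A$.

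By Lemma 6, $B$ has a defeater of strength greater than 2. Such a defeater uses only presumptions for $V_I$. So there are disagreeing literals
$$u_I\in Cl'(U_I)\qquad\text{and}\qquad v_I\in Cl'(V_I).$$

This statement does not mention the weights, so we can choose such a pair for each of the $2^n-2$ sets $I$. Let $I\ne J$, say with $i\in I\setminus J$. Then $U_J\cup V_I$ lacks $x_i$ and is consistent. So $u_J$ does not disagree with $v_I$, and $u_J\ne u_I$.

Finally, $u_I\notin H$, because $V_I\cup\{u_I\}$ is inconsistent while $V_I$ lacks at least two members of $X_n$. So each of the $2^n-2$ distinct literals $u_I$ is a fact of $\Pi'$ or the consequent of one of its rules. ∎

For the same base, *ASPIC*$^+$ needs only the $n$ transpositions. By Theorem 8 and Corollary 11, these also give *DeLP*$^{(GR)}$ consistency for all weights, and closure when the weights are equal.

## 8 Conclusion

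We have characterised the finite bases that guarantee indirect consistency and strict closure in *DeLP* and *DeLP*$^{(GR)}$, for weakest-link orderings and for the class of all orderings. The results add a reason for *DeLP*$^{(GR)}$ to those of García et al. (2020). Among the settings studied here, grounded semantics with weakest link is the only one in which consistency can be guaranteed when a conflict has more than two elements. In that setting, every base of standard *DeLP* can be given this guarantee at quadratic cost, without new strict consequences in the original language. A knowledge engineer can thus obtain consistency without accepting the transposition of any rule. Closure can be obtained in the same way, but in the worst case only at exponential cost.

Several questions remain. The sufficient conditions proved for all orderings apply to last-link orderings and to specificity, but we have not determined the exact conditions for these two criteria. Nor have we treated the variant of *DeLP* with restricted rebut, to which the proof of Lemma 6 does not carry over. Finally, we have not determined the complexity of recognising separating and point-separating bases.
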